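# Erased Rounds Reveal Moments: Thresholds for Gaussian Best Arm Identification with a Uniformly Sampling Agent

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study fixed-confidence best arm identification with $K$ unit-variance Gaussian arms. Each transmitted arm reaches an agent with known probability $p=1-\varepsilon$, there is no erasure feedback, and on an erasure the agent pulls a uniformly random arm. We determine the behaviour of the characteristic time, which is the optimal coefficient of $\log(1/\delta)$ in the expected stopping time as the error probability $\delta$ vanishes. Reddy, Karthik and Tan stated the lower bound $2p^{-2}\sum_a\Delta_a^{-2}$ for this coefficient, where the $\Delta_a$ are the gaps. We show that this bound can fail by a factor of order $K$, because erased rounds reveal moments of the arm means. We give a corrected bound for gaps at most 1 and an exact small-gap limit. Our main results locate the erasure rates at which the worst case improves as $K\to\infty$. For gaps in a fixed interval $[\Delta,D]$ with $\Delta\le1$, and $p=K^{-\gamma\log\log K}$, the worst-case characteristic time is $\Theta(K/p^2)$ for $\gamma<\gamma_0$, is $K^{2-\gamma/\gamma_0+o(1)}/p^2$ for $\gamma_0\le\gamma\le2\gamma_0$, and is $\Theta(1/p^2)$ for $\gamma>2\gamma_0$, with $\gamma_0$ explicit. Without an upper bound on the gaps, the transition occurs when $\log(1/p)$ is of order $\Delta^{-2/3}(\log K)^{4/3}$.**

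## I. Introduction

In fixed-confidence best arm identification (BAI), a learner samples the arms of a bandit until it can name the one with the largest mean, with error probability at most $\delta$. For Gaussian arms and small $\delta$, the cost is of order $\sum_a\Delta_a^{-2}\log(1/\delta)$ [1], [2]. The sum arises because a sample from one arm says nothing about the others, so every competitor must be ruled out separately. This paper examines when that reasoning survives an unreliable link between the learner and the arms.

### A. Motivation and Problem Setup

Reddy, Karthik and Tan [3] introduced BAI with arm erasures. The learner sends each choice to a remote agent over a channel that erases it with probability $\varepsilon$. The learner sees the resulting reward but not the erasure. We consider the first of their two agents, which responds to an erasure by pulling a uniformly random arm.

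With $p=1-\varepsilon$, this agent multiplies every gap between mean observed rewards by $p$. On this basis, [3, Proposition 1] states that every policy with error probability at most $\delta$ satisfies
$$\mathbb E_\mu[\tau]\ \ge\ \frac{2H}{p^2}\log\frac1{4\delta},\qquad H=\sum_{a=1}^K\Delta_a^{-2}.\tag{1}$$
The same paper gives an elimination algorithm whose stated guarantee has this order, up to logarithmic factors.

However, the observations are Gaussian *mixtures*, and their shape carries information. Erased rounds are unlabelled samples from all the arms. If these samples show that only one arm has a high mean, the learner need only confirm that its candidate is that arm. We ask when this shortcut exists and how much it saves.

### B. Analytical Challenges and Contributions

A Gaussian mixture reveals its low-order moments quickly and its high-order moments very slowly. A lower bound must therefore hide a second good arm from many moments at once. It must do so with exactly $K$ equally weighted means, while barely moving the other arms, since the learner can probe those individually. An upper bound must exclude every such hiding place.

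Our results concern the characteristic time $T_\varepsilon(\mu)$. Lower bounds on it apply at every $\delta$, and upper bounds are attained as $\delta\to0$.

1. **Inequality (1) is false.** For gaps at most 1 we prove a corrected bound, which is tight up to universal constants when the suboptimal means are equal. On those instances, (1) can be too large by a factor of order $K$ (Theorem 5).
2. **An exact small-gap limit.** For fixed $K$, gaps of order $h\to0$, and $h^m\ll p\ll h^{m-1}$, the problem reduces to BAI with $m$ known moments (Theorem 6).
3. **Worst-case thresholds.** For gaps in a fixed interval $[\Delta,D]$ with $\Delta\le1$, and $K\to\infty$, the worst-case value of $p^2T_\varepsilon$ falls from order $K$ to order 1. We find the two sharp thresholds and the exact exponent between them (Theorem 7). For $D=\infty$ we locate the transition up to a constant factor in $\log(1/p)$ (Theorem 8).

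### C. Related Works

Action erasures were introduced for regret minimisation in [4], and [5] studies the value of erasure feedback there. Karakas et al. [6] consider BAI over general command channels. For an agent that executes whatever it receives, they bound the slowdown by the inverse square of the smallest singular value of the channel matrix, which is $p^{-2}$ here. Like [3], that bound uses only the means of the observations.

Simchowitz, Jamieson and Recht [7] observed that if the means are *given* up to a permutation, the coefficient of $\log(1/\delta)$ is of order $\max_a\Delta_a^{-2}$. Our learner has no such prior knowledge and must certify enough of it from the data.

Moment matching and Hermite estimators are standard tools for Gaussian mixtures [8], [9]. The closest such work is by Carpentier et al. [10], who use Chebyshev polynomials to estimate the extreme mean among $n$ Gaussian observations. When a fraction $1/K$ of them have that mean, the minimax error is of order $\log^2K/\log^{3/2}n$. The exponent $4/3$ in Theorem 8 reflects the same approximation phenomenon. Our problem also has labelled observations and equal weights, and it requires telling one top arm from two. The labelled observations produce the intermediate regime of Theorem 7.

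## II. Preliminaries

Let $\varphi_u$ be the density of $\mathcal N(u,1)$ and $\Phi$ the standard normal distribution function. An *instance* is a vector $\mu\in\mathbb R^K$, $K\ge2$, with a unique largest coordinate. When arm $a$ is transmitted, the reward is independent of the past and has density
$$f_{\mu,a}=p\,\varphi_{\mu_a}+\varepsilon f_\mu,\qquad f_\mu=\frac1K\sum_b\varphi_{\mu_b}=\frac1K\sum_bf_{\mu,b}.$$
The learner knows $\varepsilon\in(0,1)$. A policy is *$\delta$-PC* if, on every instance, its stopping time $\tau$ is almost surely finite and its answer is wrong with probability at most $\delta$.

In the analysis we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. We set $\Delta_a=\mu_1-\mu_a$ for $a\ne1$ and $\Delta_1=\Delta_2$. In Sections II and III, the symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

### A. The Characteristic Time

Let $\mathrm{Alt}(\mu)=\{\lambda\in\mathbb R^K:\lambda_a\ge\lambda_1\text{ for some }a\ne1\}$. For probability vectors $w$ on the arms, define
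$$I_\mu(w,\lambda)=\sum_aw_a\,\mathrm{KL}(f_{\mu,a}\|f_{\lambda,a}),\qquad \frac1{T_\varepsilon(\mu)}=\max_w\inf_{\lambda\in\mathrm{Alt}(\mu)}I_\mu(w,\lambda).$$
Translating all the means leaves $T_\varepsilon$ unchanged.

**Proposition 1:** The function $T_\varepsilon$ is positive, finite and continuous on the set of instances, and the following hold.

1. Every $\delta$-PC policy satisfies $\mathbb E_\mu[\tau]\ge T_\varepsilon(\mu)\log\frac1{4\delta}$.
2. For each $\eta>0$, there is a family of $\delta$-PC policies with $\limsup_{\delta\to0}\mathbb E_\mu[\tau]/\log(1/\delta)\le(1+\eta)T_\varepsilon(\mu)$ for every instance $\mu$.

The proof follows classical lines [2], [11] and is in the Appendix. By part 2, inequality (1) would imply $T_\varepsilon(\mu)\ge2H/p^2$.

### B. Estimates for Gaussian Mixtures

The first estimate is well known [8], [9].

**Lemma 2:** Let $\nu,\nu'$ be probability measures on an interval of length $D$. Let $c$ be the mean of $\nu'$, and put $M_j=\int(u-c)^j\,d(\nu-\nu')$, $f=\nu*\varphi_0$ and $g=\nu'*\varphi_0$. Then
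$$g\ge e^{-D^2/8}\varphi_c,\qquad\int\frac{(f-g)^2}{\varphi_c}=\sum_{j\ge1}\frac{M_j^2}{j!}.$$
In particular, $\mathrm{KL}(f\|g)\le\chi^2(f\|g)\le e^{D^2/8}\sum_{j\ge1}M_j^2/j!$.

*Proof:* The first claim follows from Jensen's inequality and $\mathrm{Var}(\nu')\le D^2/4$. For the second, expand $\int\varphi_u\varphi_v/\varphi_c=e^{(u-c)(v-c)}$ as a power series. ∎

Given $\mu$ and $\lambda$, we write throughout
$$d_a=\min\{|\lambda_a-\mu_a|,1\},\qquad V=\mathrm{TV}(f_\mu,f_\lambda).$$

**Lemma 3:** If $w_a\ge1/(2K)$ for all $a$, then $I_\mu(w,\lambda)\ge\max\{V^2,\ \frac{p^2}{27}\sum_aw_ad_a^2\}$.

*Proof:* Let $V_a=\mathrm{TV}(f_{\mu,a},f_{\lambda,a})$. Convexity and Pinsker's inequality give
$$V^2\le\frac1K\sum_aV_a^2\le2\sum_aw_aV_a^2\le I_\mu(w,\lambda).$$
Next, $\mathrm{TV}(\varphi_{\mu_a},\varphi_{\lambda_a})=2\Phi(|\mu_a-\lambda_a|/2)-1\ge d_a/3$. Since $p\varphi_{\mu_a}=f_{\mu,a}-\varepsilon f_\mu$, we get $pd_a/3\le V_a+V$. Squaring and averaging gives $\frac{p^2}9\sum_aw_ad_a^2\le3I_\mu(w,\lambda)$. ∎

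We record two consequences. Let $w^\circ$ be the equal mixture of the point mass at arm 1 and the uniform distribution. Then
$$I_\mu(w^\circ,\lambda)\ge\max\Big\{V^2,\ \frac{p^2}{54}\Big(d_1^2+\frac1K\sum_ad_a^2\Big)\Big\}.\tag{2}$$
Next, put $\tilde\Delta_a=\min\{\Delta_a,1\}$ and $\tilde H=\sum_a\tilde\Delta_a^{-2}$. If $\lambda_a\ge\lambda_1$, then $\max\{d_1,d_a\}\ge\tilde\Delta_a/2$. Taking $w_a=\frac1{2K}+\tilde\Delta_a^{-2}/(2\tilde H)$ therefore yields
$$T_\varepsilon(\mu)\le216\,\tilde H/p^2.\tag{3}$$

**Lemma 4:** If $Q(u)=e^{-u^2/4}\sum_{j=0}^kr_ju^j$ with $k\ge1$, then
$$\Big|\sum_b\big(Q(\lambda_b)-Q(\mu_b)\big)\Big|\le4KV\sum_{j=0}^k|r_j|(2k)^{j/2}.$$

*Proof:* The Hermite polynomials satisfy $\int\mathrm{He}_j\,\varphi_u=u^j$. Put $\psi_j(x)=2^{(j+1)/2}\mathrm{He}_j(\sqrt2x)e^{-x^2/2}$. Completing the square gives $\int\psi_j\varphi_u=u^je^{-u^2/4}$. Cramér's inequality [12, 22.14.17] states that $|\mathrm{He}_j(y)|\le1.09\sqrt{j!}\,e^{y^2/4}$, so $\|\psi_j\|_\infty\le2(2k)^{j/2}$ for $j\le k$. The sum to be bounded equals $K\sum_jr_j\int\psi_j(f_\lambda-f_\mu)$, and $\int|f_\lambda-f_\mu|=2V$. ∎

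## III. A Corrected Lower Bound Under Uniform Arm Sampling

We begin with a replacement for (1) that holds for every $K$ and $\varepsilon$.

**Theorem 5:** If the largest gap $D=\Delta_K$ is at most 1, then
$$T_\varepsilon(\mu)\gtrsim\frac1{p^2\Delta_2^2}+\frac H{p^2+D^2/K}.\tag{4}$$
If all gaps equal $\Delta\le1$, this is tight:
$$T_\varepsilon(\mu)\asymp\frac1{p^2\Delta^2}+\min\Big\{\frac K{p^2\Delta^2},\frac{K^2}{\Delta^4}\Big\}.\tag{5}$$

By (3) and (4), the order $H/p^2$ is correct when $D\le1$ and $p\ge D/\sqrt K$. On the other hand, for equal gaps and $p\le\Delta/K$, (5) gives $T_\varepsilon\asymp1/(p^2\Delta^2)$, whereas (1) requires $2K/(p^2\Delta^2)$. By continuity, this discrepancy persists on nearby instances with distinct means, as assumed in [3].

*Proof of (4):* Let $\lambda$ exchange $\mu_1$ and $\mu_2$, so that $f_\lambda=f_\mu$. Lemma 2 applies to each pair $(f_{\mu,b},f_{\lambda,b})$ with $|M_j|\le jp\Delta_2$. Hence $1/T_\varepsilon\lesssim p^2\Delta_2^2$.

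Now fix $a\ne1$. Form $\lambda\in\mathrm{Alt}(\mu)$ by raising coordinate $a$ by $\Delta_a$ and then lowering all coordinates by $\Delta_a/K$. The average of the means is unchanged, and $\sum_b|\lambda_b-\mu_b|\le2\Delta_a$. All means lie in an interval of length $2D$. For the transmitted arm $b$,
$$|M_j|\le j(2D)^{j-1}\Big(p|\lambda_b-\mu_b|+\mathbf 1\{j\ge2\}\frac{2\Delta_a}K\Big).$$
For an optimal $w$, Lemma 2 then gives
$$\frac1{\Delta_a^2T_\varepsilon}\lesssim p^2w_a+\frac{p^2+D^2}{K^2}.$$
Summing over $a\ne1$ yields $H/T_\varepsilon\lesssim p^2+D^2/K$. ∎

*Proof of (5):* The lower bound is (4). For the upper bound, take $\mu=(\Delta,0,\dots,0)$ and $\lambda\in\mathrm{Alt}(\mu)$. If $d_1\ge\Delta/10$, then (2) gives $I_\mu(w^\circ,\lambda)\gtrsim p^2\Delta^2$.

Otherwise, two coordinates of $\lambda$ are at least $0.9\Delta$. The function $q(u)=1-e^{-u^2/4}$ is nonnegative, and it is increasing and concave in $u^2$. Therefore
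$$\sum_b\big(q(\lambda_b)-q(\mu_b)\big)\ge2q(0.9\Delta)-q(\Delta)\ge0.62\,q(\Delta)\gtrsim\Delta^2.$$
Lemma 4 gives $V\gtrsim\Delta^2/K$. Hence $T_\varepsilon\lesssim1/(p^2\Delta^2)+K^2/\Delta^4$ by (2). Combining this with (3) proves (5). ∎

## IV. Exact Complexity for Small Gaps

We next identify exactly what the erased rounds contribute when the gaps are small. For an instance $\theta$ and an integer $m\ge1$, let
$$\mathrm{Alt}_m(\theta)=\Big\{\vartheta\in\mathrm{Alt}(\theta):\sum_a\vartheta_a^j=\sum_a\theta_a^j\text{ for }1\le j\le m\Big\}.$$
With $\mathrm{Var}_w(z)=\min_s\sum_aw_a(z_a-s)^2$, define
$$J_m(w)=\inf_{\vartheta\in\mathrm{Alt}_m(\theta)}\tfrac12\mathrm{Var}_w(\vartheta-\theta),\qquad\frac1{T^{(m)}(\theta)}=\sup_wJ_m(w).$$

**Theorem 6:** Fix $\theta$ and $m$. If $h\downarrow0$ with $h^m/p\to0$ and $p/h^{m-1}\to0$, then
$$p^2h^2\,T_\varepsilon(h\theta)\to T^{(m)}(\theta).$$

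Since $\mathrm{Alt}(\theta)$ is translation invariant, $T^{(1)}$ is the characteristic time without erasures. The gap-scaling intuition of [3] is thus exact for $h\ll p\ll1$. Each further power of $h$ in $p$ fixes one more moment.

For $m\ge K$, Newton's identities force every $\vartheta\in\mathrm{Alt}_m(\theta)$ to be a permutation of $\theta$. In terms of the gaps of $\theta$, we then have $2/\Delta_2^2\le T^{(m)}\le8/\Delta_2^2$. The first inequality comes from exchanging the top two arms, and the second from $\mathrm{Var}_{w^\circ}(\vartheta-\theta)\ge(\vartheta_1-\theta_1)^2/4$. For $K=2$, equal weights give $T^{(2)}=2/\Delta_2^2$, which is half of what (1) requires. So (1) fails even with two arms.

*Proof:* Put $\mu=h\theta$. We pass to subsequences freely.

*Lower bound on $T_\varepsilon$.* Suppose that the optimal weights converge to $w$. Fix $\vartheta\in\mathrm{Alt}_m(\theta)$ and $s\in\mathbb R$, and set $\lambda_a=h\vartheta_a-phs$. Apply Lemma 2 to $f=f_{\mu,b}$ and $g=f_{\lambda,b}$. With $\kappa_b=\theta_b-\vartheta_b+s$ and a constant $C$ independent of $h$,
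$$M_1=ph\kappa_b,\qquad M_j=O(ph^j)\ \ (2\le j\le m),\qquad|M_j|\le(Ch)^j\ \ (j>m).$$
Since $\int(x-c)(f-g)\,dx=M_1$, we obtain
$$\int\Big(\frac{f-g}{\varphi_c}-M_1(x-c)\Big)^2\varphi_c=\sum_{j\ge2}\frac{M_j^2}{j!}=o(p^2h^2).\tag{6}$$
Write $\mathrm{KL}(f\|g)=\int\omega(f/g)(f-g)^2/g$, where $\omega(r)=(r\log r-r+1)/(r-1)^2$. The function $\omega$ lies in $[0,1]$ and tends to $1/2$ at $r=1$. Moreover, $f/g\to1$ locally uniformly, and $g\ge e^{-O(h^2)}\varphi_c$. By (6) and dominated convergence,
$$\mathrm{KL}(f\|g)\le p^2h^2\big(\kappa_b^2/2+o(1)\big).$$
Optimising over $s$ and $\vartheta$ gives $\limsup1/(p^2h^2T_\varepsilon)\le J_m(w)\le1/T^{(m)}$.

*Upper bound on $T_\varepsilon$.* Fix $w$ with positive entries. Choose $\lambda\in\mathrm{Alt}(\mu)$ that minimises $I_\mu(w,\cdot)$ to within $o(p^2h^2)$. By the first part, every $\mathrm{KL}(f_{\mu,b}\|f_{\lambda,b})$ is $O(p^2h^2)$. Lemma 3 with uniform weights gives $d_b=O(h)$ and $V=O(ph)$. We may therefore assume that $\lambda/h\to\vartheta\in\mathrm{Alt}(\theta)$. By Lemma 4,
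$$\sum_b\big(\lambda_b^je^{-\lambda_b^2/4}-\mu_b^je^{-\mu_b^2/4}\big)=O(ph)=o(h^j),\qquad1\le j\le m.$$
Dividing by $h^j$ shows that $\vartheta\in\mathrm{Alt}_m(\theta)$.

By Hoeffding's lemma, $f_{\lambda,b}$ is sub-Gaussian with variance proxy $1+O(h^2)$. The Donsker–Varadhan inequality with linear test functions then bounds $\mathrm{KL}(f_{\mu,b}\|f_{\lambda,b})$ below by the squared difference of means, divided by $2+O(h^2)$. That difference is $p(\mu_b-\lambda_b)$ plus a term independent of $b$. Hence
$$\liminf\frac{I_\mu(w,\lambda)}{p^2h^2}\ge\tfrac12\mathrm{Var}_w(\vartheta-\theta)\ge J_m(w).$$
Finally, $J_m$ is concave and nonnegative, so its supremum is approached by weights with positive entries. ∎

## V. Worst-Case Thresholds

Equal gaps make a second good arm easy to detect. We now ask how small $p$ must be before *every* instance benefits. Fix $\Delta\in(0,1]$, and for $D\in(\Delta,\infty]$ let
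$$\Gamma_K(\Delta,D)=\sup\{p^2T_\varepsilon(\mu):\mu\in\mathbb R^K,\ \Delta\le\Delta_a\le D\text{ for all }a\}.$$
In this section $K\to\infty$, $p$ depends on $K$, and implied constants may depend on the parameters held fixed. By (3) and (5),
$$1\lesssim\Gamma_K\lesssim K,\qquad\text{and}\qquad\Gamma_K\asymp K\ \text{ if }p\ge1/2.\tag{7}$$
For finite $D$, set
$$\rho=\frac{\sqrt D+\sqrt\Delta}{\sqrt D-\sqrt\Delta},\qquad\gamma_0=\frac1{4\log\rho}.$$

**Theorem 7:** Fix $\Delta\in(0,1]$ and $D\in(\Delta,\infty)$. If $\log(1/p)/(\log K\,\log\log K)\to\gamma\in[0,\infty]$, then
$$\Gamma_K(\Delta,D)=\begin{cases}\Theta(K),&\gamma<\gamma_0,\\ K^{2-\gamma/\gamma_0+o(1)},&\gamma_0\le\gamma\le2\gamma_0,\\ \Theta(1),&\gamma>2\gamma_0.\end{cases}$$

**Theorem 8:** Fix $\Delta\in(0,1]$ and let $\Lambda=\Delta^{-2/3}(\log K)^{4/3}$. Then
$$\Gamma_K(\Delta,\infty)=\begin{cases}\Theta(K),&\log(1/p)\le\Lambda/50,\\ \Theta(1),&\log(1/p)\ge4\Lambda.\end{cases}$$

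The proofs use the Chebyshev polynomials, defined by $P_m(\cos\omega)=\cos m\omega$, and the following standard facts [13].

- On $[-1,1]$, $|P_m^{(k)}|\le P_m^{(k)}(1)$ for all $k$, and $P_m'(1)=m^2$.
- For $x\ge1$, $P_m(x)=\frac12(r^m+r^{-m})$ with $r=x+\sqrt{x^2-1}$, and $x^m\le P_m(x)\le(2x)^m$.
- For $y\ge0$, $P_m(1+2y)=\cosh(2m\operatorname{arsinh}\sqrt y)\le e^{2m\sqrt y}$.

We translate each instance so that $\mu_1=\Delta$. All other means are then at most 0.

### A. Lower Bounds: Hiding a Second Best Arm

The next lemma moves one point from 1 to $z>1$, and restores $m$ moments by slightly shifting $m$ clusters of $N$ points each. It adapts Chebyshev's device for equal-weight quadrature [14], in which the nodes are the zeros of the polynomial part of a series.

**Lemma 9:** Let $x_1,\dots,x_m$ be the zeros of $P_m$. Let $z>1$, and let $N>P_m(z)$ be an integer. There are $y_1,\dots,y_m\in[-1,1]$ with
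$$|y_i-x_i|\le\frac{\pi P_m(z)}{2mN},\qquad z^j+N\sum_iy_i^j=1+N\sum_ix_i^j\quad(1\le j\le m).$$

*Proof:* For large $x$, the binomial series gives
$$F(x):=\Big(\frac{x-1}{x-z}\Big)^{1/N}=1+\sum_{k\ge1}c_k\Big(\frac{z-1}{x-1}\Big)^k,\qquad0<c_k\le\frac1N.$$
Let $U$ be the polynomial part of $P_mF$ at infinity. It has the same degree and leading coefficient as $P_m$.

Expand $P_m$ about 1. By Taylor's theorem, the polynomial part of $P_m(x)/(x-1)^k$, evaluated at $x\in[-1,1]$, equals $P_m^{(k)}(x')/k!$ for some $x'\in[-1,1]$. Therefore, on $[-1,1]$,
$$|U-P_m|\le\frac1N\sum_{k=1}^m\frac{P_m^{(k)}(1)}{k!}(z-1)^k\le\xi:=\frac{P_m(z)}N<1.$$
So $U(\cos\omega)$ changes sign on each interval $((i-1)\pi/m,\,i\pi/m)$. Let $y_i=\cos\omega_i$ be the resulting zero of $U$, and label the zeros of $P_m$ so that $x_i$ is the cosine of the midpoint of this interval. Since $|\cos m\omega_i|\le\xi$, the angle $\omega_i$ is within $\pi\xi/(2m)$ of the midpoint. This bounds $|y_i-x_i|$.

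Finally, $U=P_mF+O(1/x)$, so $\log(U/(P_mF))=O(x^{-m-1})$. That is,
$$\sum_i\log\frac{1-y_i/x}{1-x_i/x}-\frac1N\log\frac{1-1/x}{1-z/x}=O(x^{-m-1}).$$
The coefficients of $x^{-1},\dots,x^{-m}$ give the stated identities. ∎

**Lemma 10:** Let $p\le1/2$. Let the integer $m\ge1$ and the number $D>\Delta$ depend on $K$, with $m,D\le K^{o(1)}$. Suppose that $\rho^m=K^{\alpha+o(1)}$ for some $\alpha<1$, and that
$$e^{D^2/8}\sum_{j>m}\frac{D^{2j}}{j!}\le\frac{p^2}K.\tag{8}$$
Then $\Gamma_K(\Delta,D)\gtrsim\min\{K,K^{2-2\alpha-o(1)}\}$.

*Proof:* Put $W=D-\Delta$, $\ell(u)=1+2u/W$, $z=\ell(\Delta)$ and $N=\lfloor K/(2m)\rfloor$. Then $z+\sqrt{z^2-1}=\rho$, so $P_m(z)\le\rho^m<N$ for large $K$.

Define $\mu$ as follows. Arm 1 has mean $\Delta$. For each $i\le m$, a cluster of $N$ arms has mean $\ell^{-1}(x_i)\in[-W,0]$. The remaining arms, of which there are at least $K/2-1$, have mean 0.

Given any $w$, choose one of these remaining arms, $a$, with $w_a\le4/K$. Form $\lambda\in\mathrm{Alt}(\mu)$ by raising arm $a$ to $\Delta$ and moving cluster $i$ to $\ell^{-1}(y_i)$. Since $mN\ge K/4$, each cluster moves by at most
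$$\sigma=\pi W\rho^m/K\le K^{\alpha-1+o(1)}.$$
By Lemma 9, the first $m$ power sums of $\mu$ and $\lambda$ agree. Lemma 2, with $|M_j|\le2D^j$ for $j>m$, and (8) give $\chi^2(f_\mu\|f_\lambda)\le4p^2/K$.

Since $f_{\lambda,b}\ge\varepsilon f_\lambda$ and $\varepsilon\ge1/2$,
$$\mathrm{KL}(f_{\mu,b}\|f_{\lambda,b})\le4p^2\int\frac{(\varphi_{\mu_b}-\varphi_{\lambda_b})^2}{f_\lambda}+2\chi^2(f_\mu\|f_\lambda).$$
To bound the integral, we use $\int(\varphi_u-\varphi_v)^2/\varphi_u=e^{(u-v)^2}-1\le2(u-v)^2$ for $|u-v|\le1$.

- For $b=a$, we have $f_\lambda\ge\varphi_0/4$, so the integral is at most 8.
- For a cluster arm, we have $f_\lambda\ge\varphi_{\lambda_b}/(4m)$, so it is at most $8m\sigma^2$.
- For every other arm, it vanishes.

Thus $I_\mu(w,\lambda)\lesssim p^2(1/K+m\sigma^2)$ with a universal constant. As $w$ was arbitrary, the lemma follows. ∎

*Lower bounds in Theorem 7:* By (7), we may assume $p\le1/2$ and $\gamma<2\gamma_0$. Fix $\gamma'\in(\gamma,2\gamma_0)$ and take $m=\lceil2\gamma'\log K\rceil$, so that $\alpha=\gamma'/(2\gamma_0)<1$. The left side of (8) is $\exp(-(2\gamma'+o(1))\log K\log\log K)$, so (8) holds for large $K$. Lemma 10 gives
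$$\Gamma_K\gtrsim\min\{K,K^{2-\gamma'/\gamma_0-o(1)}\}.$$
If $\gamma<\gamma_0$, choose $\gamma'<\gamma_0$. Otherwise let $\gamma'\downarrow\gamma$. ∎

*Lower bound in Theorem 8:* By (7), it suffices to treat $p\le1/2$ with $\log(1/p)\le\Lambda/50$. Take $m=\lceil\Lambda/20\rceil$ and $D=\sqrt m/4$. Then
$$m\log\rho=(2+o(1))\,m\sqrt{\Delta/D}=(4\cdot20^{-3/4}+o(1))\log K,$$
so $\alpha<1/2$. For $j>m$ we have $D^{2j}/j!\le(e/16)^j$, so the left side of (8) is at most $e^{-m}$. For large $K$, this is at most $e^{-\Lambda/25}/K\le p^2/K$. Lemma 10 gives $\Gamma_K(\Delta,\infty)\gtrsim K$. ∎

### B. Upper Bounds: Detecting a Second Best Arm

We use the allocation $w^\circ$ and two test functions. For an integer $n\ge1$ and a width $W>0$, put
$$g(u)=P_n(1+2u/W)^2,\qquad q(u)=g(u)e^{-u^2/4},\qquad q_2(u)=(u-\Delta)^2q(u).$$
The function $q$ detects two arms very close to $\Delta$. The function $q_2$ detects a high arm slightly away from $\Delta$. For fixed $\eta\in(0,\Delta/2]$, define
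$$B=\Delta+\sqrt{2\log(4K)},\qquad\beta=\frac\Delta{20n},\qquad G=\beta^2\min\{q(\Delta-\eta),q(B)\}.$$

**Lemma 11:** Let $s=\sqrt{4n+4}$, and suppose that
$$4K(s+1)^2g(s)\le1/p.\tag{9}$$
Let $\mu$ be an instance with $\mu_1=\Delta$, and let $\lambda_a\ge\lambda_1$ for some $a\ne1$. Then either $I_\mu(w^\circ,\lambda)\ge p^2\eta^2/54$, or some $Q\in\{q,q_2\}$ satisfies
$$Q(\mu_a)+\sum_{b\ne1,a}\big(Q(\mu_b)-Q(\lambda_b)\big)\ge G-1.\tag{10}$$

*Proof:* Suppose that the first alternative fails. By (2), $V<p$ and $|\lambda_1-\Delta|<\eta$.

If some $\lambda_b$ exceeded $B$, the event $\{X>B\}$ would have probability at least $1/(2K)$ under $f_\lambda$ and at most $1/(4K)$ under $f_\mu$. This would give $V\ge1/(4K)\ge p$. Hence $\lambda_1,\lambda_a\in[\Delta-\eta,B]$.

All $2n$ zeros of $g$ are negative, so $q$ is log-concave on $(0,\infty)$. Thus $q\ge G/\beta^2$ on $[\Delta-\eta,B]$. We claim that
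$$Q(\lambda_1)+Q(\lambda_a)-Q(\Delta)\ge G\quad\text{for some }Q\in\{q,q_2\}.\tag{11}$$
If $\lambda_1$ or $\lambda_a$ is at distance at least $\beta$ from $\Delta$, take $Q=q_2$. Otherwise, note that
$$|(\log q)'(u)|\le\frac{2n}u+\frac u2\le\frac{5n}\Delta\qquad\text{on }[\Delta/2,3\Delta/2].$$
Both $q(\lambda_1)$ and $q(\lambda_a)$ are then at least $e^{-1/4}q(\Delta)\ge\frac34q(\Delta)$. With $Q=q$, the left side of (11) is at least $q(\Delta)/2\ge G$.

The coefficients of $g$ are nonnegative, so Lemma 4 with $k=2n+2$ gives
$$\sum_b\big(Q(\lambda_b)-Q(\mu_b)\big)\le4KV(s+1)^2g(s)\le1.$$
Subtracting this from (11) proves (10). ∎

*Upper bounds in Theorem 7:* By (7), we may assume $\gamma>\gamma_0$. Fix $\gamma'\in(0,\gamma)$, and take $W=D-\Delta$ and $n=\lceil\gamma'\log K\rceil$. Then
$$\log g(s)\le2n\log(2+4s/W)=(\gamma'+o(1))\log K\log\log K,$$
so (9) holds for large $K$.

Let $\rho_\eta$ be the value of $z+\sqrt{z^2-1}$ at $z=1+2(\Delta-\eta)/W$. We have $q(\Delta-\eta)\asymp\rho_\eta^{2n}$, while $q(B)\ge(2B/W)^{2n}e^{-B^2/4}$ grows faster than any power of $K$. Hence $G=K^{\alpha+o(1)}$ with $\alpha=2\gamma'\log\rho_\eta>0$.

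Suppose that (10) holds. Obtain $\tilde Q$ from $Q$ by replacing $g$ with $\min\{g,1\}$. Then $\tilde Q\le Q$, with equality on $[-W,0]$, and this interval contains every $\mu_b$ with $b\ne1$. The function $\min\{g,1\}$ equals 1 outside $[-W,0]$ and is $(4n^2/W)$-Lipschitz. So $\tilde Q$ is bounded by a constant and is $O(n^2)$-Lipschitz. It follows that $Q(\mu_a)=O(1)$ and
$$Q(\mu_b)-Q(\lambda_b)\le\tilde Q(\mu_b)-\tilde Q(\lambda_b)\lesssim n^2d_b\qquad(b\ne1).$$
Thus (10) forces $\sum_bd_b\ge K^{\alpha-o(1)}$. By Cauchy–Schwarz and (2), $I_\mu(w^\circ,\lambda)\ge p^2K^{2\alpha-2-o(1)}$.

These estimates are uniform in $\mu$ and $\lambda$, so
$$\Gamma_K\le\max\{54/\eta^2,\ K^{2-2\alpha+o(1)}\}.$$
As $\gamma'\uparrow\gamma$ and $\eta\downarrow0$, we have $2\alpha\to\gamma/\gamma_0$, which gives the middle case. If $\gamma>2\gamma_0$, fix $\gamma'$ and $\eta$ with $\alpha>1$ to obtain $\Gamma_K=O(1)$. ∎

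*Upper bound in Theorem 8:* By (7), it suffices to treat $\log(1/p)\ge4\Lambda$. Take $n=\lceil6\Lambda/5\rceil$, $W=4\sqrt n$ and $\eta=\Delta/2$. Since $s/W\to1/2$,
$$\log g(s)\le4n\sqrt{s/W}\le(3.4+o(1))\Lambda,$$
so (9) holds for large $K$.

On $[-W,0]$ we have $g\le1$. For $u=-rW$ with $r\ge1$,
$$\log g(u)\le4n\sqrt{r-1}\le2nr^2=u^2/8.$$
Hence both $q$ and $q_2$ are at most $(1+|u|)^2e^{-u^2/8}\le6$ on $(-\infty,0]$. The left side of (10) is therefore at most $6K$.

On the other hand, $G\ge\beta^2g(\Delta/2)e^{-B^2/4}$. Here $\beta^2e^{-B^2/4}=K^{-1/2+o(1)}$, and
$$\log g(\Delta/2)=(4+o(1))\,n\sqrt{\Delta/(2W)}=\big(\sqrt2\,(6/5)^{3/4}+o(1)\big)\log K.$$
Since $\sqrt2\,(6/5)^{3/4}>1.6$, we get $G\ge K^{1.1}$ for large $K$. So (10) is impossible, and Lemma 11 gives $\Gamma_K(\Delta,\infty)\le216/\Delta^2$. ∎

## VI. Discussion and Future Work

The scaling $H/p^2$ proposed in [3] can be improved by a factor of order $K$, and for gaps at most 1, (4) shows that no larger improvement is possible. For equal gaps, the improvement starts at $p\asymp\Delta/\sqrt K$. In the worst case there is no improvement until $p$ is superpolynomially small in $K$, and Theorems 7 and 8 say how small.

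Our upper bounds take $\delta\to0$ before any other limit and rely on the known Gaussian noise law. We have not bounded their lower-order terms, which can dominate at moderate confidence in related structured problems [7]. We also leave open the sharp constants in Theorem 8 and the boundary cases $p\asymp h^m$ of Theorem 6. The second agent of [3], which repeats the last arm it received, is not treated here.

## Appendix: Proof of Proposition 1

*Regularity.* Clearly $T_\varepsilon>0$, and (3) gives finiteness. Let $J(\mu,w)=\inf_{\lambda\in\mathrm{Alt}(\mu)}I_\mu(w,\lambda)$. The set $\mathrm{Alt}(\mu)$ is locally constant in $\mu$, and $I$ is continuous by dominated convergence. So $J$ is upper semicontinuous.

Let $\mathcal A$ be the closure of $\mathrm{Alt}(\mu)$ in $[-\infty,\infty]^K$, with $\varphi_{\pm\infty}=0$. For $\zeta>0$, set
$$J^\zeta(\mu,w)=\min_{\lambda\in\mathcal A}\sum_aw_a\int f_{\mu,a}\log\frac{f_{\mu,a}}{f_{\lambda,a}+\zeta}.$$
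The objective is jointly continuous, so $J^\zeta$ is continuous. By monotone convergence and compactness, $J^\zeta$ increases to $\min_{\mathcal A}I_\mu(w,\cdot)$ as $\zeta\downarrow0$. This minimum equals $J$: replacing infinite coordinates by $\pm M$, for large $M$, gives a point of $\mathrm{Alt}(\mu)$ and can only increase each $f_{\lambda,a}$. Hence $J$ is also lower semicontinuous, and $J$ and $T_\varepsilon$ are continuous. By Dini's theorem, $J^\zeta(\mu,\cdot)\to J(\mu,\cdot)$ uniformly.

*Part 1.* We may assume $\delta<1/4$. Let $N_a$ count the transmissions of arm $a$. For any instance $\lambda$ with a different best arm, the change-of-measure inequality [1, Lemma 1] gives
$$\sum_a\mathbb E_\mu[N_a]\,\mathrm{KL}(f_{\mu,a}\|f_{\lambda,a})\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\log\frac1{4\delta}.$$
Such $\lambda$ are dense in $\mathrm{Alt}(\mu)$. If $\mathbb E_\mu[\tau]<\infty$, the claim follows on taking $w_a=\mathbb E_\mu[N_a]/\mathbb E_\mu[\tau]$.

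*Part 2.* We use an estimate-and-verify policy, in the spirit of [11], [15]. Let $L=\log(2/\delta)$.

1. Transmit each arm $\lceil\sqrt L\rceil$ times. Estimate $\mu$ by $\hat\mu$, obtained by inverting the linear relation $\int xf_{\mu,a}(x)\,dx=p\mu_a+\frac\varepsilon K\sum_b\mu_b$.
2. Let $\hat w$ maximise $J(\hat\mu,\cdot)$, and let $n=\lceil(1+\eta)L\min\{T_\varepsilon(\hat\mu),L^{1/4}\}\rceil$. Transmit $n$ arms $A_t$ drawn independently from $\hat w$, and observe the rewards $X_t$. Declare the best arm of $\hat\mu$ if
$$Z:=\inf_{\lambda\in\mathrm{Alt}(\hat\mu)}\sum_{t=1}^n\log\frac{f_{\hat\mu,A_t}(X_t)}{f_{\lambda,A_t}(X_t)}\ge L.$$
3. Otherwise, start afresh and transmit all arms in rounds. Stop at the first round $r$ in which one arm's empirical mean of $\Phi(X)$ exceeds all the others by $\sqrt{2\log(8Kr^2/\delta)/r}$, and declare that arm.

If step 2 errs, then $\mu\in\mathrm{Alt}(\hat\mu)$, so a likelihood ratio with conditional mean 1 has reached $e^L$. This has probability at most $\delta/2$. In step 3, the mean of $\Phi(X)$ under transmission of $a$ is $p\Phi(\mu_a/\sqrt2)$ plus a term independent of $a$. By Hoeffding's inequality, this step errs with probability at most $\delta/2$ and has expected length $O(L)$ for fixed $\mu$. The policy is therefore $\delta$-PC.

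As $\delta\to0$, Chebyshev's inequality gives $\mathbb P_\mu(\|\hat\mu-\mu\|>r)=O(L^{-1/2})$ for each $r>0$. By continuity and the cap $L^{1/4}$, we get $n/L\to(1+\eta)T_\varepsilon(\mu)$ in probability and in mean. Likewise, $J(\mu,\hat w)\to1/T_\varepsilon(\mu)$ in probability.

For fixed $\zeta$, the functions $\log(f_{\lambda,a}+\zeta)$ are uniformly bounded and uniformly Lipschitz, so they obey a uniform law of large numbers. Together with $\hat\mu\to\mu$, this gives $Z/n\ge J^\zeta(\mu,\hat w)-o_{\mathbb P}(1)$. Taking $\zeta$ small shows that $\mathbb P_\mu(Z\ge L)\to1$. Steps 1 and 3 therefore contribute $o(L)$ to $\mathbb E_\mu[\tau]$, which proves the claim. ∎

## References

[1] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, vol. 17, 2016.

[2] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *Proc. COLT*, 2016.

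[3] K. S. Reddy, P. N. Karthik, and V. Y. F. Tan, "Best arm identification with arm erasures," in *Proc. IEEE ISIT*, 2024, pp. 2293–2298.

[4] O. A. Hanna, M. Karakas, L. F. Yang, and C. Fragouli, "Multi-arm bandits over action erasure channels," in *Proc. IEEE ISIT*, 2023, pp. 1312–1317.

[5] M. Karakas, O. Hanna, L. F. Yang, and C. Fragouli, "Does feedback help in bandits with arm erasures?" in *Proc. IEEE ISIT*, 2025.

[6] M. Karakas, O. Hanna, L. F. Yang, and C. Fragouli, "Best-arm identification with noisy actuation," arXiv:2604.02255, 2026.

[7] M. Simchowitz, K. Jamieson, and B. Recht, "The Simulator: Understanding adaptive sampling in the moderate-confidence regime," in *Proc. COLT*, 2017.

[8] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

[9] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

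[10] A. Carpentier, S. Delattre, E. Roquain, and N. Verzelen, "Estimating minimum effect with outlier selection," *Ann. Statist.*, vol. 49, 2021.

[11] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[12] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.

[13] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.

[14] P. L. Chebyshev, "Sur les quadratures," *J. Math. Pures Appl.*, ser. 2, vol. 19, 1874.

[15] Z. Karnin, "Verification based solution for structured MAB problems," in *Proc. NeurIPS*, 2016.
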